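# Hierarchical Shortest Paths with Black-Box Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dijkstra's algorithm only composes and compares costs. It may fail on lexicographic products of sums and bottlenecks, and the known remedy reads the costs one coordinate at a time. We ask how many comparisons are needed to find an optimal path when the coordinates cannot be read. For graphs with $m$ edges and a large fixed number $k$ of bottleneck levels, followed by any number of additive levels, the answer is $m^{\Theta(k^{2/3})}$. A single additive level placed above the bottlenecks raises it to $m^{\Theta(k)}$. For a certain product of two regular cost monoids it is $2^{\Theta(m)}$. The lower bounds hold for randomized algorithms. The first upper bound counts comparisons only, and is not a bound on running time.

## 1 Introduction

A graph search routine can be written without knowing what a cost is. Dijkstra's algorithm [6] multiplies edge weights and compares the products, and it is correct whenever the weights form a cost monoid [8]. This separates the planner from the specification. The latter may be a module that ranks outcomes without disclosing the rules behind the ranking.

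Hierarchical specifications, such as totally ordered rulebooks [2], lead to lexicographic products of cost monoids. These need not be cost monoids themselves [8, 10], and Dijkstra's algorithm may then return a suboptimal path. Slutsky, Yershov, Wongpiromsarn, and Frazzoli [17] showed that a product of *regular* cost monoids, which include sums and bottlenecks, can be handled by two runs of Dijkstra's algorithm per factor. Their algorithm has to project each weight onto each factor, and they make the factorization a part of the definition of a multicost. This raises a question: is the factorization needed, or can some other algorithm find an optimal path efficiently by multiplying and comparing alone?

Earlier work does not appear to address this. Algorithms for bottleneck and mixed objectives [5, 11, 19] and for rulebooks [15] work with explicit cost vectors. Sobrinho and Griffin [18] apply Dijkstra's algorithm to a class of non-distributive structures, but obtain locally optimal paths. Comparison models have been studied for additive weights, beginning with the path-comparison model of [14]. The closest result we know is that of Cohen-Addad et al. [4], who minimize an unknown *linear* objective over any family of subsets of an $m$-element set using $\widetilde O(m^2)$ comparisons between feasible sets.

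We show that hierarchies behave differently, even when arbitrary collections of edges may be compared. With $k$ bottleneck levels, the problem can be solved by guessing $k$ edges. Our main result is that, if no sum ranks above a bottleneck, the correct exponent is of order $k^{2/3}$. The upper bound rests on a theorem about committee elections [13] and on Shearer's inequality [3]. The matching lower bound uses affine planes and walks on an expander. We also show that one sum at the top of the hierarchy makes guessing optimal, up to a constant factor in the exponent, and that general regular multicosts require exponentially many comparisons already with two levels. Given the factorization, all of these problems are solved in polynomial time by [17].

Section 2 describes the model and states the results. Section 3 shows how to repair Dijkstra's algorithm by changing its initial label. Section 4 presents the algorithm with exponent $O(k^{2/3})$. Section 5 develops a method of proving lower bounds and gives two applications, and Section 6 uses it to prove that the exponent $k^{2/3}$ is optimal.

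## 2 Shortest Path Problem with Black-Box Costs

**Definition 1.** We use the following concepts from [8, 17].

- A **cost monoid** is a monoid $(S,*,\mathbf 1)$ with a total order in which $\mathbf 1$ is least, and $a\le b$ implies $a*c\le b*c$ and $c*a\le c*b$.
- A cost monoid is **regular** if $a*c=a*d=b*c$ implies $b*d\le a*c$. (This is the characterization in [17, Lemma 2].)
- A **multicost** is a product of cost monoids with the coordinatewise operation and the lexicographic order. Its factors are called **levels**. It is **regular** if all its levels are.
- A level $\mathbf R_+=(\mathbb R^{\ge0},+)$ is **additive**, and a level $\mathbf R_{\max}=(\mathbb R^{\ge0},\max)$ is a **bottleneck**. Both are regular.

Let $\mathcal G=(V,E)$ be a directed graph with at most $m$ edges, $m\ge2$, and with a root $v_r$ and a goal $v_g\ne v_r$ reachable from it. Parallel edges are allowed. They can be removed by subdividing each edge and giving the new half the weight $\mathbf 1$, which doubles $m$ and affects none of our results.

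Let $w:E\to S$ be a weight. A **word** is any finite sequence of edges, not necessarily a path. Its cost $w(x)$ is the product of the weights of its edges, and $w_i(x)$ is the $i$th coordinate of that cost. All our monoids are commutative, so words may be viewed as multisets. A path from the root to the goal is **optimal** if it has the least cost among such paths.

**Problem 1 (Black-Box Shortest Path Problem).** Given $S$, $\mathcal G$, $v_r$, and $v_g$, find an optimal path. The weight $w$ is accessible only through **comparisons**, each of which takes two words $x,y$ and reports whether $w(x)$ is less than, equal to, or greater than $w(y)$.

Any algorithm that treats edge weights as an abstract data type with operations $*$ and $\le$ fits this model. Our algorithms are deterministic. Our lower bounds apply to the worst-case number of comparisons of randomized algorithms that succeed with probability at least $2/3$.

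**Theorem 1.** *Let $S=\mathbf R_{\max}^k\times\mathbf R_+^n$, where $k\ge1$ and $n\ge0$.*

1. *Problem 1 can be solved with $2^{O(k^2)}m^{O(k^{2/3})}$ comparisons.*
2. *If $k$ is sufficiently large, and $m$ is sufficiently large in terms of $k$, then it requires $m^{\Omega(k^{2/3})}$ comparisons.*

*The implied constants are absolute.*

**Theorem 2.** *Let $k\ge1$.*

1. *If $S$ is a product of $k$ bottleneck levels and any number of additive levels, in any order, then Problem 1 can be solved with $O(m^{k+1}\log m)$ multiplications and comparisons.*
2. *If $S=\mathbf R_+\times\mathbf R_{\max}^k$ and $k\ge4$ is fixed, then it requires $\Omega(m^{r/2})$ comparisons, where $r=\lfloor(k-1)/3\rfloor$.*

**Theorem 3.** *There is a regular cost monoid $T$ such that Problem 1 for $T\times\mathbf R_{\max}$ requires $2^{\Omega(m)}$ comparisons.*

The last bound is matched by comparing all simple paths.

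## 3 Dijkstra's Algorithm with a Context

Consider $a=(0,5)$ and $b=(1,1)$ in $\mathbf R_{\max}\times\mathbf R_+$. We have $a<b$, but multiplication by $c=(1,0)$ masks the first level and gives $a*c>b*c$. This is why Dijkstra's algorithm fails. It is also how a black-box algorithm can see past a level: it multiplies both sides of a comparison by a suitable context.

**Lemma 1.** *Let $S$ be a product of additive and bottleneck levels, let $p$ be an optimal path, and let $\kappa$ be a word with the same bottleneck coordinates as $p$. Then Dijkstra's algorithm, started with the label $w(\kappa)$ at the root, returns an optimal path.*

*Proof.* Let $p_j$ consist of the first $j$ edges of $p$, and let $v_j$ be its last vertex. We claim that $w(\kappa p')\ge w(\kappa p_j)$ for every path $p'$ from the root to $v_j$. Suppose not, and let $i$ be the first level at which these costs differ. The bottleneck coordinates of $\kappa p_j$ are those of $\kappa$, so they cannot be undercut, and $i$ is additive. Replacing $p_j$ by $p'$ in $p$ then lowers level $i$ without raising any earlier level. This contradicts the optimality of $p$.

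Every label is the cost of $\kappa$ followed by a path. Appending an edge never lowers a label, so vertices are settled in nondecreasing order of labels. Suppose $v_{j-1}$ is settled with the label $w(\kappa p_{j-1})$. Whether $v_j$ is settled earlier or later, its final label is at most $w(\kappa p_j)$, and by the claim equality holds.

By induction, the returned path $p'$ satisfies $w(\kappa p')=w(\kappa p)$. It therefore has the same additive coordinates as $p$, and its bottleneck coordinates do not exceed those of $p$. Hence it is optimal. □

*Proof of Theorem 2(1).* Some word of $k$ edges of $p$ attains all the bottleneck coordinates of $p$. Run Dijkstra's algorithm with each of the at most $m^k$ words of length $k$ as the context, and return the best path found. □

This is a black-box form of the familiar enumeration of bottleneck thresholds [5, 11].

## 4 Algorithm for Bottlenecks Above Sums

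Throughout this section $S=\mathbf R_{\max}^k\times\mathbf R_+^n$. We find the context for Lemma 1 by solving $k$ instances of the following problem.

**Problem 2 (Cheapest Tuple).** Given nonempty sets $C_1,\dots,C_r\subseteq E$, where $1\le r\le k$, find a tuple $B=(b_1,\dots,b_r)\in C_1\times\dots\times C_r$ of least cost, viewing $B$ as a word.

### 4.1 From paths to tuples

A **cut** is a set of edges that meets every path from the root to the goal. The following reduction is in the spirit of the bottleneck duality of Edmonds and Fulkerson [9].

**Algorithm 1: Black-Box Search**

**Data:** A graph weighted in $\mathbf R_{\max}^k\times\mathbf R_+^n$.
**Result:** An optimal path.

```
1  set B = the empty word;
2  for r = 1, ..., k do
3  |  sort the edges e by increasing w(Be), breaking ties arbitrarily;
4  |  set C_r = the shortest final segment of this list that is a cut;
5  |  set B = CheapestTuple(C_1, ..., C_r);
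6  return the path found by Dijkstra's algorithm with initial label w(B);
```

**Lemma 2.** *Algorithm 1 returns an optimal path.*

*Proof.* Let $c=(c_1,\dots,c_k)$ be the bottleneck part of the optimal cost. We prove by induction on $r$ that

$$(w_1(A),\dots,w_r(A))\ge_{\rm lex}(c_1,\dots,c_r)\quad\text{for all }A\in C_1\times\dots\times C_r.\tag{1}$$

An optimal path meets every cut, so some tuple has bottleneck part at most $c$ coordinatewise. Thus (1) implies that a cheapest tuple $B$ satisfies $w_i(B)=c_i$ for $i\le r$, and also $w_{r+1}(B)\le c_{r+1}$ if $r<k$. For $r=k$ we can then apply Lemma 1.

The case $r=0$ is trivial. Assume (1) for some $r<k$. If $w_{r+1}(B)=c_{r+1}$, then the first $r+1$ coordinates of every $r$-tuple are already lexicographically at least $(c_1,\dots,c_{r+1})$, and appending an edge preserves this.

Suppose that $w_{r+1}(B)<c_{r+1}$, and put

$$F=\{e: w_i(e)\le c_i\text{ for }i\le r,\text{ and }w_{r+1}(e)<c_{r+1}\}.$$

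An edge $e$ lies in $F$ exactly when the first $r+1$ coordinates of $Be$ are lexicographically less than $(c_1,\dots,c_{r+1})$. So $F$ is an initial segment of the sorted list. It contains no path from the root to the goal, since such a path would beat the optimum. Hence $E\setminus F$ is a cut, and $C_{r+1}\subseteq E\setminus F$.

If a tuple $Ae$ violated (1) for $r+1$, then by the inductive hypothesis its first $r$ coordinates would be exactly $c_1,\dots,c_r$. Its next coordinate would be less than $c_{r+1}$, which puts $e$ in $F$. This is impossible for $e\in C_{r+1}$. □

### 4.2 Local optimality

We now turn to Problem 2. For a set of positions $I\subseteq[r]=\{1,\dots,r\}$, let $B_I$ denote the restriction of $B$ to $I$.

It is convenient to eliminate ties. Number the edges from $1$ to $|E|$, and append a last additive level at which edge $j$ in position $g$ weighs $j(m+1)^g$. These weights are known, so comparisons in the extended order can be simulated. Distinct tuples on the same set of positions now have distinct costs. In particular, every weight $w$ has a unique cheapest tuple $B(w)$.

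Let $B=B(w)$ and $\beta_i=w_i(B)$. A position $g$ **owns** the bottleneck level $i$ if every $e\in C_g$ with $w_j(e)\le\beta_j$ for all $j<i$ satisfies $w_i(e)\ge\beta_i$. Every bottleneck level has an owner, for otherwise choosing a counterexample in each position would give a cheaper tuple. Fix an owner $o(i)$ for each of these levels.

**Lemma 3 (Local Optimality).** *Let $B=B(w)$ and $J\subseteq I\subseteq[r]$. Suppose that every bottleneck level $i$ satisfies $o(i)\in I$ or $w_i(B_J)\le w_i(B_{I\setminus J})$. If a tuple $A\ne B$ agrees with $B$ outside $J$, then $w(A_I)>w(B_I)$.*

*Proof.* Suppose that $w(A_I)<w(B_I)$, and let $i$ be the first level at which these costs differ. At every earlier bottleneck level $j$ we have $w_j(A_I)\le\beta_j$.

If $i$ is additive, then all bottleneck coordinates of $A$ are at most those of $B$, and the additive part of $A$ is lexicographically smaller. So $A$ is cheaper than $B$, a contradiction.

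If $i$ is a bottleneck, then $w_i(A_I)<w_i(B_I)\le\beta_i$. In the case $o(i)\in I$, the entry of $A$ in position $o(i)$ contradicts ownership. In the remaining case $w_i(B_I)=w_i(B_{I\setminus J})\le w_i(A_I)$, which is again a contradiction. □

### 4.3 Small comparisons leave few candidates

Set $t=\lceil k^{2/3}\rceil$, $D=k^{1/3}$, and $s=67k^{2/3}$.

**Algorithm 2:** `CheapestTuple`

**Data:** Sets $C_1,\dots,C_r$.
**Result:** The cheapest tuple.

```
1  for each set I of at most s positions do
2  |  sort all tuples on I by cost;
3  set H = the set of all weights consistent with these sorted lists;
4  set Cand = { B(w) : w in H };
5  return the cheapest member of Cand;
```

The true weight belongs to $H$, so the output is correct. Lines 3 and 4 use no comparisons. They are effective, since membership in $\mathrm{Cand}$ amounts to the solvability of a Boolean combination of linear inequalities. To bound the size of $\mathrm{Cand}$ we use two known results.

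**Stable committees** (Jiang, Munagala, and Wang [13, Theorem 1], for unit weights). Suppose each of $\nu$ voters has a complete and transitive preference on the subsets of a finite set, and weakly prefers every set to its subsets. For each integer $t\ge1$ there is a set $K$ of at most $t$ elements such that, for every element $g$, fewer than $32\nu/t$ voters strictly prefer $\{g\}$ to $K$.

**Shearer's inequality** [3]. Let $\mathcal A$ be a finite set of vectors. If every coordinate lies in at least $D$ of the sets $F_1,\dots,F_r$, then $|\mathcal A|^D\le\prod_g|\mathcal A_{F_g}|$, where $\mathcal A_F$ is the projection of $\mathcal A$ onto $F$.

**Proposition 1.** $|\mathrm{Cand}|\le 2^{3k^2}m^{t+k^{2/3}}$.

*Proof.* Fix a reference weight $u\in H$. For each candidate $B$, also fix a weight $w\in H$ with $B=B(w)$. We give $B$ a short signature in terms of $u$ and show that the signature determines $B$.

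*Signatures.* View the $k$ bottleneck levels of $w$ and the $k$ bottleneck levels of $u$ as $2k$ voters. Each ranks the sets $I\subseteq[r]$ by its value on $B_I$, preferring larger values. Say that a position $g$ **exceeds** $K$ at a level if that level is strictly larger on $b_g$ than on $B_K$. By the committee theorem there is a set $K\subseteq[r]$, $|K|\le t$, that every position exceeds at fewer than $64k/t\le64k^{1/3}$ of these $2k$ levels. Fix such a $K$ for $B$.

For $l\le k$ and $g\le r$ define

$$J_l=\{g:u_l(b_g)=u_l(B)\},\qquad \Lambda_g=\{l\le k:u_l(b_g)>u_l(B_K)\}.$$

Call $l$ **heavy** if $|J_l|\ge D$. The **type** of $B$ consists of $K$ and all the sets $J_l$ and $\Lambda_g$. Its **signature** consists of the type, the entries $B_K$, and the values $u_l(B)$ at the heavy levels.

There are at most $2^{3k^2}$ types, and at most $m^t$ choices of $B_K$ for each. Within one type, let $\mathcal A$ be the set of vectors $(u_l(B))_{l\text{ heavy}}$, and let $F_g$ be the set of heavy $l$ with $g\in J_l$. The projection of such a vector onto $F_g$ is determined by the edge $b_g$, so it takes at most $m$ values. Shearer's inequality gives $|\mathcal A|\le m^{r/D}\le m^{k^{2/3}}$. The number of signatures is thus at most the asserted bound.

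*An exchange.* Suppose that distinct candidates $B$ and $B'$ have the same signature. Let $J\subseteq[r]\setminus K$ with $|J|\le D$, and let $A$ be obtained from $B$ by taking the entries on $J$ from $B'$. Assume that $A\ne B$. With $w$ the weight fixed for $B$, let $I$ consist of

- the positions in $K\cup J$;
- the owner of every level of $w$ at which some $g\in J$ exceeds $K$;
- one member of $J_l$ for every $l\in\bigcup_{g\in J}\Lambda_g$.

Then $|I|\le t+D(1+64k^{1/3})\le s$. Since $K\subseteq I\setminus J$, Lemma 3 applies and gives $w(A_I)>w(B_I)$. The weights $u$ and $w$ order the tuples on $I$ in the same way, so

$$u(A_I)>u(B_I).\tag{2}$$

On the other hand, at every bottleneck level $l$,

$$u_l(B')\le u_l(B)\implies u_l(A_I)\le u_l(B_I).\tag{3}$$

To see this, take $g\in J$. If $l\notin\Lambda_g$, then $u_l(b'_g)\le u_l(B'_K)=u_l(B_K)\le u_l(B_I)$. If $l\in\Lambda_g$, then $I$ meets $J_l$, and $u_l(b'_g)\le u_l(B')\le u_l(B)=u_l(B_I)$.

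*The contradiction.* Suppose first that $u(B)$ and $u(B')$ differ at a bottleneck level, and let $l$ be the first such level. By symmetry assume $u_l(B')<u_l(B)$. This level is not heavy, so $|J_l|<D$. For $g\in J_l$ we have $u_l(b'_g)<u_l(b_g)$, so $J_l$ is disjoint from $K$. Perform the exchange with $J=J_l$. It replaces every entry that attains $u_l(B)$ by a smaller one, whence $u_l(A_I)<u_l(B_I)$. By (3), no earlier level increases. This contradicts (2).

Thus $u(B)$ and $u(B')$ agree at all bottleneck levels. Choose $g$ with $b_g\ne b'_g$, necessarily outside $K$, and perform the exchange with $J=\{g\}$. By (2) and (3), the additive part of $u(b'_g)$, including the tie-breaking level, is lexicographically greater than that of $u(b_g)$. Interchanging $B$ and $B'$ gives the reverse inequality, which is absurd. □

*Proof of Theorem 1(1).* Algorithm 2 sorts at most $2^k$ lists, each of length at most $m^s$, and then scans $\mathrm{Cand}$. By Proposition 1 it makes $2^{O(k^2)}m^{O(k^{2/3})}$ comparisons. Algorithm 1 calls it $k$ times and makes $O(km\log m)$ further comparisons. □

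*Remark 1.* The exponent balances three quantities: the size $t$ of the committee, the exponent $k/D$ for the heavy levels, and the size $Dk/t$ of the context needed for an exchange.

## 5 Guards and Hidden Assignments

All our lower bounds hide an assignment of values to variables. The leading levels of the hierarchy, called guards, prevent a comparison from revealing anything about the assignment unless a large part of it has been guessed.

Let $\mathcal X$ be a finite set of variables with values in $[N]$. A **label** is a pair $(X,\alpha)\in\mathcal X\times[N]$. We identify an assignment $z\in[N]^{\mathcal X}$ with its set of labels. Suppose that each edge of $\mathcal G$ carries a set of labels, at most one per variable, and let $L(x)$ be the set of all labels in the word $x$.

**Definition 2.** A weight $f$ with values in a multicost $S_0$ is a **guard of strength** $h\le|\mathcal X|$ if the following hold.

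- **(G1)** All paths from the root to the goal have the same $f$-cost.
- **(G2)** Each such path has a label on every variable, and every assignment equals $L(p)$ for some such path $p$.
- **(G3)** If $f(x)=f(y)$, the set $L(x)$ is contained in an assignment, and $|L(x)|<h$, then $L(x)\subseteq L(y)$.

**Lemma 4 (Guard Lemma).** *If $\mathcal G$ has a guard of strength $h$, then Problem 1 on $\mathcal G$ for $S_0\times\mathbf R_{\max}^{2|\mathcal X|+1}$ requires at least $N^h/3-1/2$ comparisons. If (G3) holds with the conclusion $L(x)=L(y)$, the same is true for $S_0\times\mathbf R_{\max}$.*

*Proof.* For an assignment $z$, define a weight $w^z$ with three groups of levels, in the following order.

1. The guard $f$.
2. A *test level*, at which $e$ weighs $0$ if $L(e)\subseteq z$, and $1$ otherwise.
3. Two *value levels* for each variable $X$. An edge with the label $(X,\alpha)$ weighs $\alpha$ and $N+1-\alpha$ at these levels, and an edge with no label on $X$ weighs $0$ at both.

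By (G1) and (G2), every optimal path $p$ for $w^z$ has $L(p)=z$. Let $w^0$ be the weight obtained by making the test level identically zero. It does not depend on $z$.

Suppose that the comparison of $x$ and $y$ has different outcomes under $w^z$ and $w^0$. Then $f(x)=f(y)$, and the test level separates the two words. Say $L(x)\subseteq z$ and $L(y)\not\subseteq z$, so that $w^z(x)<w^z(y)$.

We claim that $|L(x)|\ge h$. Otherwise $L(x)\subseteq L(y)$ by (G3), and each value level is at least as large on $y$ as on $x$. The word $y$ has a label $(X,\alpha)\notin z$, while $x$ has no label on $X$ other than possibly $(X,z_X)$. So one of the two value levels of $X$ is strictly larger on $y$. Thus $w^0(x)<w^0(y)$, and the outcomes agree after all. Under the stronger form of (G3), the claim is immediate from $L(y)\not\subseteq z$, and the value levels can be omitted.

Consequently, a fixed comparison distinguishes $w^z$ from $w^0$ for at most a $2N^{-h}$ fraction of all $z$. Choose $z$ uniformly at random, and fix the random bits of an algorithm that makes at most $Q$ comparisons. Its runs on $w^z$ and $w^0$ coincide except with probability $2QN^{-h}$. Its output on $w^0$ is optimal for at most one $z$. Hence it succeeds with probability at most $(2Q+1)N^{-h}$, and the bound follows. □

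We call a set of parallel edges a **bundle**.

*Proof of Theorem 2(2).* Take $\mathcal X=[r]$. The graph consists of $r$ blocks in series, and each block consists of $N$ lanes in parallel. Lane $\alpha$ of block $i$ begins with an *anchor* edge labeled $(i,\alpha)$. It continues with $r$ bundles in series, the $j$th of which has $N$ edges labeled $(j,1),\dots,(j,N)$. There are at most $2r^2N^2$ edges, and (G2) holds.

The guard takes values in $\mathbf R_+\times\mathbf R_{\max}^r$. Choose $\varphi:V\to\mathbb R$ that increases along edges and whose values are linearly independent over $\mathbb Q$. At the additive level, an edge from $v$ to $v'$ weighs $\varphi(v')-\varphi(v)$. At the $j$th bottleneck level, the anchors of block $j$ weigh $N+1$, the other edges labeled $(j,\alpha)$ weigh $\alpha$, and all remaining edges weigh $0$. Condition (G1) is clear.

We verify (G3) for $h=r$. Regard $x-y$ as an integer flow. Equality at the additive level says that its net inflow is zero at every vertex. Hence the flow is constant along each lane, and the flows of the lanes in any block sum to zero. If a lane had positive flow, $x$ would contain an edge from each of its $r$ bundles, contrary to $|L(x)|<r$. So all lanes have zero flow, and $x$ and $y$ contain the same anchors.

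Let $(j,\alpha)\in L(x)$. If $x$ contains an anchor of block $j$, then that anchor carries $(j,\alpha)$ and also occurs in $y$. Otherwise the $j$th bottleneck level equals $\alpha$ on $x$, hence on $y$, and again $(j,\alpha)\in L(y)$.

Lemma 4 gives the lower bound $N^r/3-1/2$ using $3r+1\le k$ bottleneck levels. Set any remaining levels to zero and take $N=\lfloor\sqrt{m/2}/r\rfloor$. □

*Proof of Theorem 3.* Consider the pairs $(\sigma,\tau)$ of finitely supported sequences of nonnegative integers, with addition and the lexicographic order, $\sigma$ being compared first. They form a cancellative cost monoid. Partition the index set into blocks $R_1,R_2,\dots$ with $|R_r|=r$, and call $\sigma$ *saturated* if it is positive on the whole of some block. Identify $(\sigma,\tau)$ with $(\sigma,\tau')$ whenever $\sigma$ is saturated. The classes are intervals and are compatible with addition, so the quotient $T$ is a cost monoid.

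Suppose $a*c=a*d=b*c$ in $T$. Then $b*d$ has the same first component as $a*c$. If that component is saturated, then $b*d=a*c$. If it is not, cancellation gives $a=b$, and again $b*d=a*c$. So $T$ is regular.

Take $\mathcal X=R_r$ and $N=2$, and put $r$ bundles in series. Bundle $j\in R_r$ has two edges, labeled $(j,1)$ and $(j,2)$, with guard weights $(\delta_j,0)$ and $(\delta_j,\delta_j)$, where $\delta_j$ is the $j$th unit sequence. Conditions (G1) and (G2) hold. A word with fewer than $r$ labels misses a bundle, so its guard cost determines it as a multiset. The stronger form of (G3) therefore holds with $h=r$. Lemma 4 gives the lower bound $2^r/3-1/2$ on a graph with $2r$ edges. □

## 6 Lower Bound for Bottleneck Hierarchies

It remains to construct a guard out of bottlenecks alone. We use $O(q^3)$ levels and $q^3$ variables, obtain strength $\Omega(q^3)$, and place only $O(q)$ labels on each edge. The ratio of the last two quantities gives the exponent $q^2$.

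Let $q$ be a large prime. A **site** is a pair $(i,v)\in[q]\times\mathbb F_q^2$, and the sites with a given $i$ form a **layer**. The Margulis–Gabber–Galil graph is an $8$-regular multigraph on $\mathbb F_q^2$. All nontrivial eigenvalues of its normalized adjacency matrix $M$ have absolute value at most $5\sqrt2/8<0.9$ [12, Theorem 8.2].

Call the sites $(i,v)$ and $(i+1,v')$ **adjacent** if $v$ and $v'$ are joined in this graph. A **thread** is a set of $q$ sites, one from each layer, in which the sites from consecutive layers are adjacent.

**Lemma 5.** *For all sufficiently large $q$, there is a family $\mathcal X$ of $q^3$ threads, with repetitions allowed, such that*

1. *every site lies on at most $2q$ of them;*
2. *every set containing at least $q$ sites of each layer meets at least $q^3/50$ of them.*

*Proof.* Generate the threads by independent random walks with uniform starting points. The number of threads through a given site is binomial with mean $q$. By Chernoff's bound, (1) fails with probability at most $q^3e^{-q/3}$.

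For (2) we use the hitting property of expander walks [1], with the matrix decomposition from [16]. Fix a set $I$ with exactly $q$ sites in each layer. Let $P_i$ be the coordinate projection onto the points of layer $i$ outside $I$. Write $M=0.1\,U+0.9\,W$, where $U$ is the orthogonal projection onto the constants and $\|W\|\le1$. Since $\|P_{i+1}UP_i\|=1-1/q$, we have $\|P_{i+1}MP_i\|\le1-1/(10q)$. A random thread therefore avoids $I$ with probability at most

$$\prod_{i=1}^{q-1}\|P_{i+1}MP_i\|\le\Big(1-\frac1{10q}\Big)^{q-1}\le e^{-1/20}<1-\frac1{25}.$$

By Hoeffding's inequality, fewer than $q^3/50$ threads meet $I$ with probability at most $e^{-q^3/1250}$. There are at most $q^{2q^2}$ choices of $I$. For large $q$, the total probability that (1) or (2) fails is less than one. □

Next we define certain sequences of distinct sites, called **chains**. The first site of a chain is its **head**. The chains are

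- all ordered pairs of adjacent sites, in both directions;
- all nonvertical lines of the affine plane in each layer, each listed once in increasing and once in decreasing order of the first coordinate.

There are at most $16q^3+2q^3=18q^3$ chains. Given a set $I$ of sites, call $g\in I$ **exposed** if in some chain $g$ is the first member of $I$ but is not the head. Systems of orders with similar separation properties go back to Dushnik [7].

**Lemma 6.** *Suppose that a thread $X$ meets $I$, and no site of $X\cap I$ is exposed. Then $I$ contains at least $q$ sites of each layer.*

*Proof.* Let $g\in X\cap I$, and let $g'$ be a neighbor of $g$ on $X$. Since $g$ is not exposed in the chain $(g',g)$, we have $g'\in I$. It follows that $X\subseteq I$.

Now let $g$ be the site of $X$ in any given layer. Each of the $q$ nonvertical lines through $g$ is listed in at least one order in which $g$ is not the head. As $g$ is not exposed, each of these lines contains another site of $I$. The lines meet only at $g$, so these $q$ sites are distinct. □

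*Proof of Theorem 1(2).* The variables are the threads of Lemma 5. The graph consists of $q^3$ bundles in series, one for each site. The bundle of a site $g$ has one edge for each assignment of values in $[N]$ to the threads through $g$, and that edge carries the corresponding labels. There are at most $q^3N^{2q}$ edges, and (G2) holds.

The guard has one bottleneck level for each chain $(g_0,\dots,g_p)$, defined as follows.

- The edges in the bundles of $g_1,\dots,g_p$ get pairwise distinct positive weights, with every weight at $g_j$ greater than every weight at $g_{j+1}$.
- All edges in the bundle of the head $g_0$ get one common, still greater weight.
- All other edges weigh $0$.

Every path from the root to the goal crosses the bundle of every head, so (G1) holds.

We verify (G3) for $h=q^3/50$. Let $x$ and $y$ be as in that condition, and let $I$ be the set of sites whose bundles $x$ uses. Since $L(x)$ is contained in an assignment, $x$ uses only one edge from each of these bundles, possibly repeatedly. Moreover, $|L(x)|$ is the number of threads meeting $I$. By Lemma 5, some layer contains fewer than $q$ sites of $I$.

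Let $(X,\alpha)\in L(x)$. By Lemma 6, there is an exposed site $g\in X\cap I$. Let $e$ be the edge of $x$ in its bundle, so that $e$ carries $(X,\alpha)$. At the level of a chain exposing $g$, the cost of $x$ is the weight of $e$. This weight is positive and belongs to no other edge. Since $y$ has the same cost at this level, it contains $e$. Hence $(X,\alpha)\in L(y)$, and (G3) holds.

Lemma 4 now gives the lower bound $N^{q^3/50}/3-1/2$, using at most $20q^3+1$ bottleneck levels. Given a large $k$, let $q$ be the largest prime with $20q^3+1\le k$. Bertrand's postulate gives $q=\Omega(k^{1/3})$. Set all remaining levels, including the additive ones, to zero, and take $N=\lfloor(m/q^3)^{1/(2q)}\rfloor$. For fixed $k$ the bound is $\Omega(m^{q^2/100})$, which is $m^{\Omega(k^{2/3})}$ for large $m$. □

## 7 Summary

The factorization of a regular multicost is essential to the efficient algorithm of [17]. Without access to it, even products of bottlenecks admit no algorithm whose number of comparisons is a function of $k$ times a fixed polynomial in $m$. For large fixed $k$, the exponent is of order $k^{2/3}$ when all bottlenecks precede all sums, and of order $k$ when one sum comes first. For general regular multicosts, two levels can already force exponentially many comparisons.

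Two questions remain open. First, we have not bounded the computation in lines 3 and 4 of Algorithm 2, and we do not know whether the exponent $O(k^{2/3})$ can be attained in running time. Second, our constants are not optimized, and Algorithm 1 improves on Theorem 2(1) only for large $k$. The exact exponents for short hierarchies are unknown.
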